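# The power of adding noise in private learning and private data release

Claude

*Autonomous unpublished manuscript*

**Abstract** Beimel, Brenner, Kasiviswanathan, and Nissim (Mach. Learn. 94:401–437, 2014) learned point functions privately from a constant number of samples, by running a proper learner and randomly flipping the labels of its hypothesis. We ask which concept classes can be learned in this way, when the flips may be correlated arbitrarily but may not depend on the data.

We show that a constant number of samples suffices if and only if the factorization norm $\gamma$ of the class is bounded, and that $\mathrm{poly}(\gamma)$ samples always suffice. For independent flips, a covering parameter in the Hamming metric takes the place of $\gamma$. Consequently, correlated noise is strictly stronger than independent noise and strictly weaker than general private learning.

Our main tool is an integer-valued noise that is calibrated to a Euclidean norm and still gives pure differential privacy. It also applies to data release: the counts of all predicates in a class can be released with $\epsilon$-differential privacy and error $O(\gamma^2/\epsilon)$ per count, whatever the sizes of the class, the domain, and the database. This dependence on $\gamma$ is optimal. Thus, for Boolean predicates, the error of pure privacy is at most quadratic in the error of approximate privacy. No such relation holds for real-valued queries.

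**Keywords** Differential privacy · PAC learning · Sample complexity · Private data release · Factorization norm

## 1 Introduction

Suppose that a hospital has fitted a classifier to the records of its patients and wishes to publish it. A simple precaution is to corrupt the classifier first: choose a small random set of inputs, without looking at the records, and reverse the predictions on this set. The hope is that the traces left by any one patient become indistinguishable from the corruption.

Beimel et al. (2014) showed that this can be very effective. For the class $\mathtt{POINT}_d$ of point functions on a domain of size $2^d$, a proper private learner needs $\Theta(d)$ samples. If each label of the hypothesis is flipped independently with small probability, then $O(1)$ samples are enough. They named such algorithms *private independent noise learners*, and proved that these give no comparable saving for the class $\mathtt{INTERVAL}_d$ of thresholds.

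Feldman and Xiao (2015) later proved that every private learner for $\mathtt{INTERVAL}_d$ needs $\Omega(d)$ samples. That example therefore leaves the reach of the method undetermined. What property of point functions makes noise work? Does it help to correlate the flips? Could every private learner be replaced by a proper learner followed by suitable noise? We answer these three questions.

### 1.1 Our contributions

In this overview the parameters $\alpha,\beta,\epsilon$ are small constants, and privacy means pure differential privacy unless stated otherwise. We make no claims about running time.

The *factorization norm* $\gamma(\mathcal C)$ of a class $\mathcal C$ is the least $\gamma$ for which one can write $c(x)=u_c\cdot v_x$ with Euclidean lengths $|u_c|\le\gamma$ and $|v_x|\le1$. The *Hamming width* $w(\mathcal C)$ is the least $w$ for which $\mathcal C$ is covered by $2^w$ Hamming balls of radius $w$ centered at concepts.

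#### 1.1.1 Learning by adding noise

A *noise learner* runs a proper learner and outputs the exclusive-or of its hypothesis with a random function that is independent of the data. We prove the following characterization (Theorem 5.5).

- A family of classes has noise learners with $O(1)$ samples if and only if its factorization norm is bounded.
- It has independent noise learners with $O(1)$ samples if and only if its Hamming width is bounded.

The upper bounds are $\mathrm{poly}(\gamma)$ and $\mathrm{poly}(w)$, respectively. For the $\alpha$-minimal classes of Beimel et al. (2014), the lower bounds are $\Omega(\log\gamma)$ and $\Omega(w)$. For other classes our lower bounds grow more slowly. The gap between $\log\gamma$ and $\mathrm{poly}(\gamma)$ is unavoidable, as both behaviors occur up to polynomials. Table 1 lists the resulting separations.

**Table 1** Sample complexity of four kinds of private learners. The first row is due to Beimel et al. (2014). The other two classes are defined in Sect. 5.2.

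| Class | Proper | Independent noise | Arbitrary noise | Unrestricted |
|---|---|---|---|---|
| $\mathtt{POINT}_d$ | $\Theta(d)$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |
| $\mathtt{GRID}_d$ | $\Theta(d)$ | $\Theta(d)$ | $\Theta(1)$ | $\Theta(1)$ |
| $\mathtt{SPHERE}_d$ | $\Theta(d)$ | $\Theta(d)$ | $(\log d)^{\Theta(1)}$ | $\Theta(1)$ |

#### 1.1.2 The error of non-interactive data release

Consider releasing, for every $c\in\mathcal C$, the number of database entries that satisfy $c$. Under approximate privacy, correlated Gaussian noise gives root mean squared error $O(\gamma\sqrt{\log(1/\delta)}/\epsilon)$ per count. We obtain error $O(\gamma^2/\epsilon)$ under pure privacy (Theorem 6.1). The exponent 2 is optimal, and the bound is false for queries with values in $[0,1]$. The same noise gives a sanitizer for databases of size $O(\gamma^2\log(|\mathcal C|/\beta)/(\epsilon\alpha))$.

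Beimel et al. (2014) asked whether private learning and data release are related beyond their shared proof techniques. For noise learners we obtain an equivalence: a constant sample suffices exactly when the counts of the class can be released with constant error (Corollary 6.4).

### 1.2 Related work

Kasiviswanathan et al. (2011) introduced private learning and gave a proper private learner with $O(\log|\mathcal C|)$ samples. Unrestricted private learning was characterized by Beimel et al. (2013) through probabilistic representations, and by Feldman and Xiao (2015) through one-way communication complexity. Private learners for large-margin halfspaces (Nguyen et al. 2020) already use $\mathrm{poly}(\gamma)$ samples, but they are not noise learners.

Hambardzumyan et al. (2023) used the hypercube to separate bounded randomized communication from bounded factorization norm, and $\mathtt{SPHERE}_d$ is their example. Beke et al. (2026) recently proved that a Boolean matrix of factorization norm $\gamma$ is a signed sum of $2^{\mathrm{poly}(\gamma)}$ *blocky* matrices, which are essentially point classes with repeated rows and columns. Adding noise to each summand gives versions of Theorems 4.5(1) and 6.1 with an exponential dependence on $\gamma$. Our polynomial bounds do not use this decomposition.

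Hardt and Talwar (2010) and Bhaskara et al. (2012) approximate the optimal error of pure private data release up to polylogarithmic factors. Nikolov et al. (2013) show that pure privacy costs at most a factor $\sqrt{\log|X|}\cdot\mathrm{polylog}|\mathcal C|$ more than approximate privacy, where $X$ is the domain and the error is averaged over the queries. Edmonds et al. (2020) show that factorization norms govern approximate privacy on large databases. Fitzsimons (2026) treats worst-case query classes, with an error in the counts that grows with the database. We know of no earlier general bound for pure privacy that is polynomial in $\gamma$ alone.

Several of our ingredients are borrowed. The discrete Gaussian was studied as a privacy mechanism by Canonne et al. (2020); by itself it is not purely private. Building noise from independent terms at the scales $1,2,4,\dots$ resembles the bitwise generation of geometric noise by Dwork et al. (2006b). Mixing with a fixed distribution to remove $\delta$ is a standard device (see Lin et al. 2025). The use of minimax and the dual VC-dimension in Lemma 5.1 comes from Moran and Yehudayoff (2016).

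### 1.3 Questions for future exploration

The degree of the polynomial in our learning bound is inherited from a general theorem of Ghazi et al. (2021). Do $O(\gamma^2)$ samples suffice? Our noise also requires sampling narrow discrete Gaussians. Can error $\mathrm{poly}(\gamma)/\epsilon$ be achieved in time polynomial in $|\mathcal C|$ and $|X|$?

### 1.4 Organization

Section 2 contains definitions and the results that we quote. We construct the noise in Sect. 3 and use it for learning in Sect. 4. Section 5 proves the lower bounds, the characterization, and the separations. Section 6 treats data release.

## 2 Preliminaries

**Notation** The domain $X$ is finite, and $\mathcal C\subseteq\{0,1\}^X$ contains at least two concepts. We view functions on $X$ as vectors and write $\chi_f=1-2f$. For distributions $P$ and $Q$, the inequality $P\le KQ$ is meant pointwise. Throughout, $0<\epsilon\le1$ and $0<\alpha,\beta<1$.

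### 2.1 Preliminaries from privacy

Two databases of the same size are *neighbors* if one is obtained from the other by replacing a single entry.

**Definition 2.1** (Dwork et al. 2006a, 2006b) An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-differentially private* if
$$\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$$
for all neighbors $D,D'$ and all events $E$. When $\delta=0$, it is *$\epsilon$-differentially private*.

When $\delta=0$, the output distributions on any two databases of size $m$ are within a factor $e^{\epsilon m}$ of each other.

### 2.2 Preliminaries from learning theory

An *$(\alpha,\beta)$-PAC learner* for $\mathcal C$ receives examples drawn independently from a distribution $\mathcal D$ and labeled by some $c\in\mathcal C$. For every $c$ and $\mathcal D$, with probability at least $1-\beta$ its output $h$ must have error $\Pr_{x\sim\mathcal D}[h(x)\ne c(x)]\le\alpha$. It is *proper* if its outputs belong to $\mathcal C$.

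We call $\mathcal C$ *$\alpha$-minimal* if for every target $c\in\mathcal C$ there is a distribution under which every other concept has error greater than $\alpha$. This is the same as being $\alpha$-minimal for itself in the sense of Beimel et al. (2014).

We write $\mathrm{VC}^*(\mathcal C)$ for the VC-dimension of the dual class, which consists of the maps $c\mapsto c(x)$. It satisfies $\mathrm{VC}^*(\mathcal C)<2^{\mathrm{VC}(\mathcal C)+1}$ (Assouad 1983). The *Littlestone dimension* $\mathrm{Ldim}(\mathcal C)$ is the largest depth of a complete binary decision tree over $X$ in which every root-to-leaf path is consistent with a concept. It is at least $\mathrm{VC}(\mathcal C)$ and equals the optimal mistake bound in online learning (Littlestone 1988).

**Theorem 2.2** (Ghazi et al. 2021) *Every class $\mathcal C$ has a proper $(\epsilon,\delta)$-differentially private $(\alpha,\beta)$-PAC learner whose sample size is bounded by a fixed polynomial in $\mathrm{Ldim}(\mathcal C)$, $1/\epsilon$, $1/\alpha$, $\log(1/\beta)$, and $\log(1/\delta)$.*

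For a real matrix $M$, let $\gamma_2(M)$ be the minimum, over factorizations $M=UV$, of the largest length of a row of $U$ times the largest length of a column of $V$. This is a norm, it is invariant under transposition, and it bounds every entry of $M$.

**Definition 2.3** The *factorization norm* $\gamma(\mathcal C)\ge1$ is $\gamma_2$ of the matrix $(c(x))_{c,x}$. The *Hamming width* $w(\mathcal C)$ is the least integer $w\ge1$ for which there are at most $2^w$ concepts, called *centers*, such that every concept differs from some center on at most $w$ points.

**Lemma 2.4** $\mathrm{Ldim}(\mathcal C)\le(2\gamma(\mathcal C)+1)^2$ *and* $\mathrm{Ldim}(\mathcal C)\le5w(\mathcal C)$.

*Proof* The matrix $(\chi_c(x))$ has norm at most $2\gamma+1$, so the concepts are halfspaces with margin at least $1/(2\gamma+1)$. The first claim is then the perceptron mistake bound (Novikoff 1962).

For the second claim, take a tree of depth $\ell\ge w$ as in the definition of $\mathrm{Ldim}$. The points along each path are distinct. Hence, a path is determined by a center and a set of at most $w$ levels at which the path disagrees with that center. This gives $2^\ell\le2^w(e\ell/w)^w$, so $\ell\le5w$. □

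**Lemma 2.5** *If $M$ has $n$ rows and $\gamma_2(M)\le\gamma$, then there is a positive definite $n\times n$ matrix $\Sigma$, with diagonal entries at most 1, such that $v^\top\Sigma^{-1}v\le2\gamma^2$ for every column $v$ of $M$.*

*Proof* Write $M=UV$, where the rows of $U$ have length at most 1 and the columns of $V$ have length at most $\gamma$. Take $\Sigma=(UU^\top+I)/2$, and use $U^\top(UU^\top+I)^{-1}U\preceq I$. □

### 2.3 Noise learners

**Definition 2.6** An *$(\alpha,\beta,\epsilon)$-noise learner* for $\mathcal C$ consists of an *inner learner*, with outputs in $\mathcal C\cup\{\bot\}$, and a distribution $\mathcal N$ on $\{0,1\}^X$. The associated *outer learner* runs the inner learner to get $c^\star$, independently draws $z\sim\mathcal N$, and returns $c^\star\oplus z$ (or $\bot$ if $c^\star=\bot$). We require that

1. both learners are $(\alpha,\beta)$-PAC learners for $\mathcal C$, where $\bot$ counts as a failure; and
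2. the outer learner is $\epsilon$-differentially private.

It is an *independent* noise learner if the bits $z(x)$ are independent.

In Definition 5.6 of Beimel et al. (2014), the bits are also identically distributed, with a rate that depends only on $\alpha,\beta,\epsilon$. Our upper bound for independent noise meets this stricter requirement, and our lower bound does not need it.

### 2.4 Concentration bounds

A random variable $W$ is *$s$-subgaussian* if $\mathbb E[e^{tW}]\le e^{st^2/2}$ for all real $t$. In this case $\mathbb E[W^2]\le s$ and $\Pr[|W|\ge t]\le2e^{-t^2/(2s)}$ for $t>0$. The parameters $s$ add over independent sums.

Let $\Sigma$ be positive definite, and write $\langle y,v\rangle=y^\top\Sigma^{-1}v$ and $\|y\|^2=\langle y,y\rangle$. The *discrete Gaussian* $\mathcal G_\lambda$ gives each $y\in\mathbb Z^n$ probability proportional to $\exp(-\lambda\|y\|^2)$.

**Lemma 2.7** (Banaszczyk 1993; Micciancio and Peikert 2012) *If $Y\sim\mathcal G_\lambda$ and $\theta\in\mathbb R^n$, then $\theta\cdot Y$ is $\theta^\top\Sigma\theta/(2\lambda)$-subgaussian.*

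*Proof* Let $g(a)=\sum_{y\in\mathbb Z^n}\exp(-\lambda\|y-a\|^2)$. By Poisson summation, $g$ has positive Fourier coefficients, so $g(a)\le g(0)$. Completing the square gives
$$\mathbb E[e^{\theta\cdot Y}]=e^{\theta^\top\Sigma\theta/(4\lambda)}\cdot\frac{g(\Sigma\theta/(2\lambda))}{g(0)}\le e^{\theta^\top\Sigma\theta/(4\lambda)}.\qquad\square$$

## 3 Integer noise for pure privacy

We want a random integer vector whose distribution changes by a bounded factor when it is shifted by a short integer vector $v$. A discrete Gaussian fails, because $\|y+v\|^2-\|y\|^2$ contains the unbounded term $2\langle y,v\rangle$.

To see the idea of the remedy, suppose first that only the noise modulo 2 is revealed. The shifts $+v$ and $-v$ then have the same effect, and averaging over them cancels the unbounded term. Over the integers, using $-v$ in place of $+v$ leaves a deficit of $2v$. We pass this deficit to a second Gaussian, scaled by 2, and continue like a gambler who doubles the stake after each loss.

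This requires noise at infinitely many scales, which is where integrality helps. A coordinate of a narrow discrete Gaussian is exactly zero with overwhelming probability, so the large scales add very little error.

**Theorem 3.1** *Let $\Sigma$ be a positive definite $n\times n$ matrix with diagonal entries at most 1. Let $\Lambda\ge2$, and let $J\ge0$ be an integer. There is a random vector $Z=Z'+Z''$ in $\mathbb Z^n$ with the following properties.*

1. *For all $y,v\in\mathbb Z^n$,*
$$\Pr[Z=y+v]\ge\exp\bigl(-6\Lambda2^{-J}\|v\|^2\bigr)\cdot\Pr[Z=y].$$
2. *For every $\theta\in\mathbb R^n$, the variable $\theta\cdot Z'$ is $(2\cdot4^J\theta^\top\Sigma\theta/\Lambda)$-subgaussian. If $J=0$, then $Z'=0$.*
3. *For every coordinate $i$, we have $\Pr[Z''_i\ne0]\le3e^{-\Lambda}$ and $\mathbb E[(Z''_i)^2]\le7\cdot4^Je^{-\Lambda}$.*

*Proof* Set
$$\lambda_j=\begin{cases}\Lambda\,3^{j-J}&\text{if }0\le j<J,\\ \Lambda\,(j-J+1)&\text{if }j\ge J.\end{cases}$$
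Draw independent vectors $Y_j\sim\mathcal G_{\lambda_j}$, and let
$$Z'=\sum_{j<J}2^jY_j,\qquad Z''=\sum_{j\ge J}2^jY_j.$$
By Lemma 2.7, every coordinate satisfies
$$\Pr[|Y_{j,i}|\ge t]\le2e^{-\lambda_jt^2}.\tag{1}$$
Since $Y_j$ is integral, $\Pr[Y_j\ne0]\le2ne^{-\lambda_j}$. These probabilities are summable, so almost surely only finitely many $Y_j$ are nonzero, and $Z$ is well defined.

We first prove Property 1. Let $\Omega_y$ be the countable set of finitely supported sequences $\omega=(y_0,y_1,\dots)$ in $\mathbb Z^n$ with $\sum_j2^jy_j=y$. With $\kappa=\prod_j\Pr[Y_j=0]$, we have
$$\Pr[Z=y]=\kappa\sum_{\omega\in\Omega_y}\exp\Bigl(-\sum_j\lambda_j\|y_j\|^2\Bigr).$$

Define a random sequence $\xi=(\xi_0,\xi_1,\dots)$ as follows. For each $r\ge0$, with probability $2^{-r-1}$ it consists of $r$ entries $-1$, then one entry $+1$, and then zeros. It satisfies
$$\sum_j2^j\xi_j=1\ \text{ always},\qquad\mathbb E[\xi_j]=0,\qquad\mathbb E[\xi_j^2]=2^{-j}.\tag{2}$$
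By the first identity, for each value of $\xi$ the map $(y_j)\mapsto(y_j+\xi_jv)$ is a bijection from $\Omega_y$ to $\Omega_{y+v}$. Averaging over $\xi$ and applying Jensen's inequality, we get
$$\begin{aligned}
\Pr[Z=y+v]&=\kappa\sum_{\omega\in\Omega_y}\mathbb E_\xi\Bigl[\exp\Bigl(-\sum_j\lambda_j\|y_j+\xi_jv\|^2\Bigr)\Bigr]\\
&\ge\kappa\sum_{\omega\in\Omega_y}\exp\Bigl(-\sum_j\lambda_j\,\mathbb E_\xi\bigl[\|y_j+\xi_jv\|^2\bigr]\Bigr)\\
&=\exp\Bigl(-\|v\|^2\sum_j\lambda_j2^{-j}\Bigr)\cdot\Pr[Z=y].
\end{aligned}$$
The last step uses $\mathbb E_\xi[\|y_j+\xi_jv\|^2]=\|y_j\|^2+2^{-j}\|v\|^2$, which follows from (2). Property 1 holds because
$$\sum_j\lambda_j2^{-j}\le\Lambda2^{-J}\Bigl(\sum_{r\ge1}(2/3)^r+\sum_{r\ge0}(r+1)2^{-r}\Bigr)=6\Lambda2^{-J}.$$

Property 2 follows from Lemma 2.7 and
$$\sum_{j<J}\frac{4^j}{2\lambda_j}\le\frac{4^J}{2\Lambda}\sum_{r\ge1}(3/4)^r\le\frac{2\cdot4^J}{\Lambda}.$$

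For Property 3, Inequality (1) gives $\Pr[Z_i''\ne0]\le\sum_{r\ge1}2e^{-\Lambda r}\le3e^{-\Lambda}$. For $j\ge J$ it also gives
$$\mathbb E[Y_{j,i}^2]\le2\sum_{t\ge1}(2t-1)e^{-\lambda_jt^2}\le3e^{-\lambda_j}.$$
The $Y_j$ are independent and have mean zero. Hence, by Fatou's lemma,
$$\mathbb E[(Z_i'')^2]\le3\sum_{r\ge0}4^{J+r}e^{-\Lambda(r+1)}=\frac{3\cdot4^Je^{-\Lambda}}{1-4e^{-\Lambda}}\le7\cdot4^Je^{-\Lambda}.\qquad\square$$

## 4 Private learning by adding noise

We proceed in two steps. We first construct noise that rarely changes any given label and yet makes all concepts look alike. We then combine it with a suitable inner learner.

For a distribution $P$ on $\mathcal C$, let $\mathcal N_P$ denote the distribution of $c\oplus z$, where $c\sim P$ and $z\sim\mathcal N$ are independent. We write $\mathcal N_c$ when $P$ is concentrated on $c$.

**Definition 4.1** A distribution $\mathcal N$ on $\{0,1\}^X$ is a *mask* for $\mathcal C$ with *rate* $\mu$ and *ratio* $K$ if

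1. $\Pr_{z\sim\mathcal N}[z(x)=1]\le\mu$ for every $x$; and
2. there is a distribution $\pi$ on $\mathcal C$ such that $\mathcal N_c\le K\mathcal N_\pi$ for every $c\in\mathcal C$.

**Lemma 4.2** *For every $0<\mu\le1/4$, the class $\mathcal C$ has a mask with rate $\mu$ and ratio $(3/\mu)^{48\gamma(\mathcal C)^2}$.*

*Proof* Apply Lemma 2.5 to the matrix whose columns are the concepts. In the resulting norm, $\|c'-c\|^2\le8\gamma^2$ for all $c,c'\in\mathcal C$. Take $Z$ from Theorem 3.1 with $J=0$ and $\Lambda=\ln(3/\mu)$, and let $\mathcal N$ be the distribution of $Z$ modulo 2. Its rate is at most $3e^{-\Lambda}=\mu$.

For every $h$, translation by $c'-c$ maps the integer vectors congruent to $h+c$ modulo 2 bijectively onto those congruent to $h+c'$. Summing Property 1 over these vectors gives $\mathcal N_{c'}(h)\ge e^{-48\Lambda\gamma^2}\mathcal N_c(h)$. We can therefore take $\pi$ to be concentrated on any one concept. □

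**Lemma 4.3** *For every $0<\mu\le1/4$, flipping each label independently with probability $\mu$ is a mask for $\mathcal C$ with ratio $(2/\mu)^{w(\mathcal C)}$.*

*Proof* Let $\pi$ be uniform on the centers. If $c$ is within distance $w$ of the center $f$, then $\mathcal N_c\le\mu^{-w}\mathcal N_f\le\mu^{-w}2^w\mathcal N_\pi$. □

The next lemma shows that a mask absorbs the additive term $\delta$ of approximate privacy.

**Lemma 4.4** *Let $\mathcal N$ be a mask for $\mathcal C$ with rate $\alpha\beta/4$ and ratio $K$. Let $\mathcal A_0$ be a proper $(\alpha/2,\beta/4)$-PAC learner that is $(\epsilon,\delta)$-differentially private for $\delta=\epsilon\beta/(4K)$. Then $\mathcal C$ has an $(\alpha,\beta,\epsilon)$-noise learner with noise $\mathcal N$ and the same sample size as $\mathcal A_0$.*

*Proof* Let $\eta=\beta/4$. With probability $\eta$ the inner learner outputs a concept drawn from $\pi$. Otherwise, it runs $\mathcal A_0$.

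The inner hypothesis has error at most $\alpha/2$ with probability at least $1-\beta/2$. By Markov's inequality, the flipped set has $\mathcal D$-measure greater than $\alpha/2$ with probability at most $\beta/2$. Thus, both learners are $(\alpha,\beta)$-PAC learners.

To prove privacy, let $P$ and $P'$ be the output distributions of $\mathcal A_0$ on two neighbors. Definition 2.1, applied to the set of concepts on which $P>e^\epsilon P'$, gives
$$\sum_c\max\{0,\,P(c)-e^\epsilon P'(c)\}\le\delta.$$
Hence, $\mathcal N_P\le e^\epsilon\mathcal N_{P'}+\delta K\mathcal N_\pi$. As $\delta K=\epsilon\eta$, the output distributions of the outer learner satisfy
$$(1-\eta)\mathcal N_P+\eta\mathcal N_\pi\le e^\epsilon(1-\eta)\mathcal N_{P'}+(1+\epsilon)\eta\mathcal N_\pi\le e^\epsilon\bigl((1-\eta)\mathcal N_{P'}+\eta\mathcal N_\pi\bigr).\qquad\square$$

Taking $\mathcal A_0$ from Theorem 2.2, and using Lemmas 2.4, 4.2, and 4.3, we obtain our upper bounds.

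**Theorem 4.5** *Every class $\mathcal C$ has*

1. *an $(\alpha,\beta,\epsilon)$-noise learner with $\mathrm{poly}(\gamma(\mathcal C),1/\epsilon,1/\alpha,\log(1/\beta))$ samples; and*
2. *an independent $(\alpha,\beta,\epsilon)$-noise learner with $\mathrm{poly}(w(\mathcal C),1/\epsilon,1/\alpha,\log(1/\beta))$ samples.*

*Remark 4.6* Theorem 2.2 is needed only to make the bounds polynomial. In the spirit of Beimel et al. (2014), one can instead run any non-private proper learner on a random one of $\lceil1/\delta\rceil$ disjoint blocks of the sample. This is $(0,\delta)$-differentially private, and the resulting sample size is still independent of $|X|$ and $|\mathcal C|$.

## 5 Noise learning vs. private learning

We now show that bounded factorization norm and bounded Hamming width are also necessary. The reason is that noise with a known distribution can be removed exactly in expectation. Together with privacy, this yields an exact factorization of the class.

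### 5.1 Restrictions on classes that have noise learners

Fix $\alpha,\beta\le1/8$ and an $(\alpha,\beta,\epsilon)$-noise learner for $\mathcal C$ with sample size $m$ and noise $\mathcal N$. We may assume that the inner learner never outputs $\bot$. Indeed, replacing $\bot$ by a fixed concept $c_0$ does not harm accuracy. For the outer learner it amounts to replacing $\bot$ by a fresh draw from $\mathcal N_{c_0}$, which preserves privacy.

The inner learner may never return the target itself. We therefore first express the target as a majority of its outputs.

**Lemma 5.1** *There are an odd integer $k=O(\mathrm{VC}^*(\mathcal C)+1)$, a distribution $R$ on $\{0,1\}^X$, and distributions $\Pi_c$ on $\mathcal C^k$ for $c\in\mathcal C$, such that:*

1. *Every tuple in the support of $\Pi_c$ has pointwise majority $c$.*
2. *Let $R_c$ be the distribution of $(c_1\oplus z_1,\dots,c_k\oplus z_k)$, where $(c_1,\dots,c_k)\sim\Pi_c$ and the $z_i\sim\mathcal N$ are independent of each other and of the tuple. Then $R_c\le B\cdot R^k$ for $B=2e^{\epsilon mk}$.*

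*If $\mathcal C$ is $\alpha$-minimal, one can take $k=1$.*

*Proof* Let $R$ be the output distribution of the outer learner on some fixed database. Let $\mathcal P$ be the set of distributions $P$ on $\mathcal C$ with $\mathcal N_P\le e^{\epsilon m}R$. This set is compact and convex. By privacy, it contains the output distribution of the inner learner on every database, and hence on every random sample.

Fix $c$. We claim that for some $P\in\mathcal P$, the majority of $k$ independent draws from $P$ equals $c$ with probability at least $1/2$.

If $\mathcal C$ is $\alpha$-minimal, run the inner learner on a distribution under which only $c$ has error at most $\alpha$. It outputs $c$ with probability at least $1-\beta$, which proves the claim with $k=1$.

In general, for every $\mathcal D$ some member of $\mathcal P$ has expected error at most $\alpha+\beta\le1/4$. By the minimax theorem, a single $P\in\mathcal P$ satisfies $\Pr_{f\sim P}[f(x)\ne c(x)]\le1/4$ for all $x$. Now apply the uniform convergence theorem of Vapnik and Chervonenkis (1971) to the dual class. For a suitable odd $k=O(\mathrm{VC}^*(\mathcal C)+1)$, with probability at least $1/2$ the average of $k$ draws from $P$ is within $1/8$ of its expectation at every $x$. The majority of these draws is then $c$.

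Let $\Pi_c$ be $P^k$ conditioned on the majority being $c$. Then $\Pi_c\le2P^k$, and so $R_c\le2(\mathcal N_P)^k\le B\cdot R^k$. □

**Lemma 5.2** *For every $x$ there is a function $G_x(h_1,\dots,h_k)$, depending only on $h_1(x),\dots,h_k(x)$, such that $|G_x|\le2^k$ and*
$$\mathbb E_{z_1,\dots,z_k}\bigl[G_x(c_1\oplus z_1,\dots,c_k\oplus z_k)\bigr]=\chi_c(x)$$
*whenever $c_1,\dots,c_k$ have majority $c$.*

*Proof* Run the learner on the distribution concentrated at $x$. With probability at least $1-2\beta\ge3/4$, both the inner and the outer hypotheses are correct at $x$, which forces $z(x)=0$. Hence, $\rho_x=\mathbb E[\chi_z(x)]$ is at least $1/2$. Define
$$G_x(h_1,\dots,h_k)=\sum_{a\in\{\pm1\}^k}\mathrm{maj}(a)\prod_{i=1}^k\frac{1+a_i\chi_{h_i}(x)/\rho_x}{2}.$$
When $h_i=c_i\oplus z_i$, the factors in each product are independent. The $i$th factor has expectation 1 if $a_i=\chi_{c_i}(x)$, and 0 otherwise. This proves the identity. Since $(|1+s|+|1-s|)/2=|s|$ for $|s|\ge1$, we also have $|G_x|\le\rho_x^{-k}\le2^k$. □

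**Theorem 5.3** *With $k$ as in Lemma 5.1, $\ln\gamma(\mathcal C)\le k(\epsilon m+3)/2$. In particular, if $\mathcal C$ is $\alpha$-minimal, then $m\ge(2\ln\gamma(\mathcal C)-3)/\epsilon$.*

*Proof* Let $f_c$ be the density of $R_c$ with respect to $R^k$. It has mean 1 and is at most $B$, so its norm in $L^2(R^k)$ is at most $\sqrt B$. By Lemma 5.2,
$$\chi_c(x)=\mathbb E_{R^k}[f_c\,G_x].$$
Thus, the matrix $(\chi_c(x))$ has factorization norm at most $2^k\sqrt B$, and $\gamma(\mathcal C)\le(1+2^k\sqrt B)/2\le2^k\sqrt B$. Taking logarithms gives the bound. □

For independent noise, the estimates $G_x$ at different points can be added up. This allows us to distinguish concepts that are far apart.

**Theorem 5.4** *If the noise is independent, then $w(\mathcal C)=O(4^kk(\epsilon m+1))$. In particular, if $\mathcal C$ is also $\alpha$-minimal, then $w(\mathcal C)=O(\epsilon m+1)$.*

*Proof* Let $s=\lfloor2B\rfloor+1$ and $t=2\cdot4^k\ln(2s)$. Suppose that there are $s$ concepts at pairwise Hamming distance at least $t$. For two of them, define
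$$W_{c,c'}=\sum_{x:\,c(x)\ne c'(x)}\chi_c(x)G_x,$$
and note that $W_{c',c}=-W_{c,c'}$.

Draw from $R_c$, and condition on the tuple $(c_1,\dots,c_k)$. The summands of $W_{c,c'}$ are then independent, have mean 1, and lie in $[-2^k,2^k]$. There are at least $t$ of them, so Hoeffding's inequality gives
$$R_c[W_{c,c'}\le0]\le\exp\bigl(-t/(2\cdot4^k)\bigr)=1/(2s).$$
Let $E_c$ be the event that $W_{c,c'}>0$ for each of the other $s-1$ concepts $c'$. These $s$ events are disjoint, and $R^k(E_c)\ge R_c(E_c)/B\ge1/(2B)$. Therefore $s\le2B$, a contradiction.

It follows that a maximal set of concepts at pairwise distance at least $t$ has at most $2B$ members. Every concept is within distance $t$ of one of them. Both $t$ and $\log(2B)$ are $O(4^kk(\epsilon m+1))$. □

We can now state the characterization.

**Theorem 5.5** *Fix $\alpha,\beta\le1/8$ and $\epsilon\le1$, and let $\{\mathcal C_d\}$ be a family of concept classes.*

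1. *The classes have $(\alpha,\beta,\epsilon)$-noise learners with sample size bounded independently of $d$ if and only if $\sup_d\gamma(\mathcal C_d)<\infty$.*
2. *They have independent $(\alpha,\beta,\epsilon)$-noise learners with sample size bounded independently of $d$ if and only if $\sup_dw(\mathcal C_d)<\infty$.*

*Proof* Sufficiency is Theorem 4.5. For necessity, we first note that $\mathrm{VC}(\mathcal C_d)<2m$. Otherwise, on a uniformly labeled shattered set of $2m$ points, the learner would have expected error at least $1/4$, whereas its expected error is at most $\alpha+\beta-\alpha\beta<1/4$. Hence, $\mathrm{VC}^*(\mathcal C_d)<4^m$ and $k=O(4^m)$. Theorems 5.3 and 5.4 now bound $\gamma(\mathcal C_d)$ and $w(\mathcal C_d)$, respectively, in terms of $m$ alone. □

### 5.2 Separations between the three models

Let $\mathtt{GRID}_d$ consist of the indicators of the rows and columns of a $2^d\times2^d$ grid. For $d\ge3$, let $\mathtt{SPHERE}_d$ consist of the functions $c_y:\{0,1\}^d\to\{0,1\}$, for $y\in\{0,1\}^d$, where $c_y(x)=1$ if and only if $x$ and $y$ differ in exactly one coordinate.

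**Theorem 5.6** *For fixed $\alpha,\beta\le1/8$ and $\epsilon\le1$, the sample complexities of $\mathtt{GRID}_d$ and $\mathtt{SPHERE}_d$ are as stated in Table 1.*

*Proof* A proper private learner is an independent noise learner with zero noise. Both classes have $2^{O(d)}$ concepts, so all the $O(d)$ upper bounds follow from Kasiviswanathan et al. (2011).

Two concepts of $\mathtt{GRID}_d$ share at most one of their $2^d$ positive points. Two concepts of $\mathtt{SPHERE}_d$ share at most two of their $d$ positive points. The uniform distribution on the positive points of the target thus shows that both classes are $\alpha$-minimal. Each class has at least $2^d$ concepts at pairwise distance $\Omega(d)$, so its width is $\Omega(d)$. Theorem 5.4 gives the lower bounds in the first two columns.

Every grid point lies in two concepts, so $\gamma(\mathtt{GRID}_d)\le\sqrt2$. Theorem 4.5 gives a noise learner with $O(1)$ samples.

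The matrix $M$ of $\mathtt{SPHERE}_d$ is the adjacency matrix of the hypercube, with eigenvalues $d-2|S|$ for $S\subseteq\{1,\dots,d\}$. The trace norm of a product $UV$ is at most the product of the Frobenius norms of $U$ and $V$. Therefore,
$$\gamma_2(M)\ge2^{-d}\sum_S\bigl|d-2|S|\bigr|=\Omega(\sqrt d).$$
By Theorem 5.3, every noise learner needs $\Omega(\log d)$ samples.

For the corresponding upper bound, select each concept independently with probability $\mu/d$, and let $z$ be the exclusive-or of the selected concepts. Every point lies in $d$ concepts, so the rate is at most $\mu$. Toggling the selection of $c$ and $c'$ shows that $\mathcal N_c\le(d/\mu)^2\mathcal N_{c'}$. Three positive points determine a concept, so $\mathrm{Ldim}(\mathtt{SPHERE}_d)\le3$. Lemma 4.4 and Theorem 2.2 give a noise learner with $(\log d)^{O(1)}$ samples.

Finally, for fixed parameters, the sample complexity of unrestricted private learning is within a constant factor of the public-coin one-way communication complexity of evaluating $c(x)$ (Feldman and Xiao 2015). For Hamming distance one, this complexity is $O(1)$ (Huang et al. 2006). □

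Thus, the sample complexity of noise learning can be polylogarithmic in $\gamma$. It can also be $\Omega(\gamma^2)$: the class of all functions on $n$ points has $\gamma\le\sqrt n$ and needs $\Omega(n)$ samples even without privacy.

## 6 Bounds for non-interactive data release

For $D=(x_1,\dots,x_m)\in X^m$, let $q(D)\in\mathbb Z^{\mathcal C}$ be the vector of counts $q_c(D)=\sum_ic(x_i)$. A mechanism $\mathcal A$ has *error* $\sigma$ if $\mathbb E[(\mathcal A(D)_c-q_c(D))^2]\le\sigma^2$ for every $D$ and $c$. Let $\mathrm{err}_{\epsilon,\delta}(\mathcal C)$ be the infimum of those $\sigma$ for which, for every $m$, some $(\epsilon,\delta)$-differentially private mechanism has error $\sigma$.

Following Blum et al. (2008), a sanitizer is *$(\alpha,\beta)$-useful* if, with probability at least $1-\beta$, it outputs a database in which the fraction of entries satisfying each $c\in\mathcal C$ is within $\alpha$ of the true fraction.

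**Theorem 6.1** *For every class $\mathcal C$,*
$$\mathrm{err}_{\epsilon,0}(\mathcal C)\le384\,\gamma(\mathcal C)^2/\epsilon.$$
*Moreover, there is an $\epsilon$-differentially private $(\alpha,\beta)$-useful sanitizer for databases of size*
$$m\ge\frac{384\,\gamma(\mathcal C)^2\ln(5|\mathcal C|/\beta)}{\epsilon\alpha}.$$

*Proof* Apply Lemma 2.5 to the matrix whose columns are the vectors $(c(x))_{c\in\mathcal C}$. For neighbors $D$ and $D'$, the vector $q(D)-q(D')$ is a difference of two columns. It is therefore integral and has squared norm at most $8\gamma^2$.

Given $\Lambda\ge2$, choose $J$ so that $48\Lambda\gamma^2/\epsilon\le2^J<96\Lambda\gamma^2/\epsilon$. Release $q(D)+Z$, with $Z$ as in Theorem 3.1. By Property 1, this mechanism is $\epsilon$-differentially private.

For the first claim, take $\Lambda=2$. Each of $Z'_c$ and $Z''_c$ has second moment at most $4^J$, so the error is at most $2^{J+1}\le384\gamma^2/\epsilon$.

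For the second claim, take $\Lambda=\ln(5|\mathcal C|/\beta)$. Properties 2 and 3 give
$$\Pr[|Z'_c|\ge2^{J+1}]\le2e^{-\Lambda}\qquad\text{and}\qquad\Pr[Z''_c\ne0]\le3e^{-\Lambda}.$$
By a union bound, with probability at least $1-\beta$ all noisy counts are within $2^{J+1}$ of the true counts. Output a database of size $m$ whose counts are closest to the noisy counts in the maximum norm. Its counts are then within $2^{J+2}<\alpha m$ of $q(D)$. □

For $\mathtt{POINT}_d$ we have $\gamma=1$, and the second bound matches the lower bound in Theorem 7.2 of Beimel et al. (2014).

We next show that the first bound has the best possible dependence on $\gamma$, using a packing argument of Hardt and Talwar (2010).

**Proposition 6.2** *The class $\mathcal C$ of the $n$ coordinate functions on $\{0,1\}^n$ has $\gamma(\mathcal C)\le\sqrt n$ and $\mathrm{err}_{\epsilon,0}(\mathcal C)=\Omega(n/\epsilon)$.*

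*Proof* The bound on $\gamma$ follows from $x_i=e_i\cdot x$. Take $L=2^{\Omega(n)}$ strings at pairwise Hamming distance at least $n/4$, and for each form a database of $m$ copies of it. The count vectors of these databases are at Euclidean distance at least $m\sqrt n/2$ from each other.

Suppose that a mechanism has error $m/8$. By Markov's inequality, with probability at least $3/4$ its output lies in the open ball of radius $m\sqrt n/4$ around the true counts. These balls are disjoint, so privacy implies $\frac34Le^{-\epsilon m}\le1$. For large $n$, this fails for some $m=\Omega(n/\epsilon)$. □

Dividing these queries by $\sqrt n$ gives $[0,1]$-valued queries with factorization norm at most 1 and error $\Omega(\sqrt n/\epsilon)$. Integrality is therefore essential in Theorem 6.1.

To compare pure and approximate privacy we need a lower bound for the latter. The following is essentially due to Edmonds et al. (2020). We include a proof for our error measure.

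**Lemma 6.3** *If $\epsilon+\delta\le1/2$, then $\gamma(\mathcal C)\le3\,\mathrm{err}_{\epsilon,\delta}(\mathcal C)+1$.*

*Proof* Suppose that real random variables $W,W'$ have means $a,a'$ and statistical distance at most $1/2$. Their distributions have a common part of mass at least $1/2$. Integrating $(t-a)^2+(t-a')^2\ge(a-a')^2/2$ over this part gives
$$(a-a')^2\le4\bigl(\mathrm{Var}[W]+\mathrm{Var}[W']\bigr).\tag{3}$$

Let $\sigma>\mathrm{err}_{\epsilon,\delta}(\mathcal C)$, fix $x_0\in X$, and put $X'=X\setminus\{x_0\}$. For $u\in\{0,\dots,n\}^{X'}$, let $D_u$ have one block of $n$ entries for each $x\in X'$. This block consists of $u_x$ copies of $x$ followed by copies of $x_0$. Then $D_u$ and $D_{u+e_x}$ are neighbors, and their counts differ by $a_x=(c(x)-c(x_0))_{c\in\mathcal C}$.

Take a mechanism with error $\sigma$, and let $F(u)$ and $S(u)$ be the mean and covariance of its output on $D_u$. The entries of $F(u)-q(D_u)$ and of $S(u)$ are bounded in absolute value by $\sigma$ and $\sigma^2$, respectively. Outputs on neighbors have statistical distance at most $\epsilon+\delta$. By (3), for every $\theta$,
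$$\bigl(\theta\cdot(F(u+e_x)-F(u))\bigr)^2\le4\,\theta^\top\bigl(S(u)+S(u+e_x)\bigr)\theta.$$

Average this inequality over $u\in\{0,\dots,n-1\}^{X'}$. By telescoping, the average of $F(u+e_x)-F(u)$ is within $2\sigma/n$ of $a_x$ in each entry. Similarly, the averages of $S(u)$ and $S(u+e_x)$ differ by at most $2\sigma^2/n$ in each entry. Let $n\to\infty$ along a subsequence on which the average of $S(u)$ converges, and call the limit $S$. By convexity of the square,
$$(\theta\cdot a_x)^2\le8\,\theta^\top S\theta\qquad\text{for all }\theta\text{ and }x.$$
This means that $a_x=S^{1/2}b_x$ for some $b_x$ with $|b_x|\le\sqrt8$. The rows of $S^{1/2}$ have length at most $\sigma$, so the matrix with columns $a_x$ has factorization norm at most $\sqrt8\,\sigma$. Adding back the matrix $(c(x_0))_{c,x}$ increases the norm by at most 1. □

Combining Theorem 6.1, Lemma 6.3, and Theorem 5.5 gives our last result.

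**Corollary 6.4** *For every class of Boolean predicates,*
$$\mathrm{err}_{\epsilon,0}(\mathcal C)=O\Bigl(\bigl(1+\mathrm{err}_{1/4,1/4}(\mathcal C)\bigr)^2/\epsilon\Bigr).$$
*Furthermore, for fixed $\alpha,\beta\le1/8$ and $\epsilon,\delta\le1/4$, if any one of the following quantities is bounded over a family $\{\mathcal C_d\}$, then all of them are:*

1. *the sample complexity of $(\alpha,\beta,\epsilon)$-noise learning of $\mathcal C_d$;*
2. *the factorization norm $\gamma(\mathcal C_d)$;*
3. *the error $\mathrm{err}_{\epsilon,0}(\mathcal C_d)$ under pure privacy;*
4. *the error $\mathrm{err}_{\epsilon,\delta}(\mathcal C_d)$ under approximate privacy.*

The square cannot be improved, since for the class of Proposition 6.2 the Gaussian mechanism gives $\mathrm{err}_{1/4,1/4}=O(\sqrt n)$.
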